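# Rare-Event Simulation for Wide Neural Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the probability $p$ that a ReLU network with standard Gaussian input in $\mathbb R^d$ exceeds a threshold of order $\sqrt d$. Here $p$ is exponentially small in the dimension. For networks with Gaussian weights and width much larger than $d\log d$, we construct an unbiased importance sampling estimator whose relative error tends to zero and whose cost is at most $p^{-\delta}$ network evaluations, for any $\delta>0$. With one or two hidden layers this holds at every threshold of that order, including those at which the failure set is in a spin glass phase. At any fixed depth it holds for probabilities down to $e^{-d/4}$. The main tool is a general theorem on missed modes. A sampler that reaches the right free energy may cover only a tiny part of the target, but a subexponential mixture of copies, run with randomly perturbed output weights, covers almost all of it.

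## 1 Introduction

A learned predictor in a safety-critical system is often assessed by the probability that a random input drives its output past a threshold. This probability $p$ is small, and crude Monte Carlo needs about $1/p$ evaluations to estimate it. Importance sampling (IS) can be much faster. However, a proposal that overlooks part of the failure set can badly underestimate $p$.

Bai, Huang, Lam and Zhao [1] address this for piecewise linear predictors with Gaussian input. They enumerate the dominating points of the failure set by mixed integer programming and sample from a mixture centered at those points. Their guarantee concerns a fixed predictor as the threshold grows. It does not control the number of dominating points, the cost of finding them, or the dependence on dimension. For arbitrary networks, even deciding whether the threshold can be reached is NP-hard [9]. This leaves the question whether *typical* large networks admit efficient rare-event simulation.

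We answer this question for wide ReLU networks with Gaussian weights, and for predictors near them. The dimension, the network and $\log(1/p)$ all grow together, and all computation is counted in the cost.

The method has two parts. First, we build a polynomial-time sampler that attains the optimal trade-off between output value and entropy. This alone does not suffice for IS, since the sampler might visit only one of many equally important failure regions. Second, we run the sampler on many noisy copies of the output layer and mix the results. To analyze the mixture, we fix a point drawn from the target and consider the conditional law of the *weights*. This law is strongly log-concave however multimodal the target is. Concentration of measure then shows that almost every such point is found after a small perturbation of the weights.

The result has limits. The cost is subexponential rather than polynomial. We bound the mean absolute relative error rather than the variance. The weights must be random or close to random. The results are asymptotic, and we report no experiments.

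Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the estimator and its guarantees. Section 5 constructs the component sampler. Section 6 contains the proofs.

## 2 Related Work

The authors of [1] later showed that variance criteria can be too conservative, and introduced probabilistic efficiency [2]. We use a version of that criterion. The deterioration of exponential tilting with dimension is studied in [3]. Other methods for learned systems include conservative surrogate sets [4], splitting [5] and bridge sampling [6]. Recent high-dimensional guarantees assume a smooth boundary with one dominating point [7], or a given low-dimensional variable that captures all slow mixing [8].

A wide random network resembles a spherical spin glass with an iterated arc-cosine covariance [10]. For suitable spin glasses, approximate maximizers can be found efficiently [11, 12]. The first two phases of our sampler follow that work, and the second is Subag's Hessian ascent. The third adapts stochastic localization [13–15], with a resolvent update related to [16]. Polynomial-time sampling and counting results for mean-field spin glasses, including [14, 15, 17–19], concern the replica symmetric phase. Beyond it, disorder chaos rules out stable samplers in the Sherrington–Kirkpatrick model [14]. We know of no earlier subexponential algorithm with vanishing relative error in a phase with continuous replica symmetry breaking.

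Sampling by perturbing a model goes back at least to perturb-and-MAP [20]. Defensive mixture weights are standard [21], and our final truncation argument follows [22]. The covering proof is a blowing-up argument in the spirit of [23], combined with a Gaussian Harnack inequality [24]. Uniform kernel estimates similar to Lemma 2 appear in [25].

## 3 Problem Setting

### 3.1 Rare-Event Probability Estimation

For vectors of length $k$, write $\langle x,y\rangle=x\cdot y/k$ and $\|x\|^2=\langle x,x\rangle$. The Euclidean norm is $|x|$. Gradients and Hessians in the input refer to $\langle\cdot,\cdot\rangle$. Let $\mathbb S=\{\sigma\in\mathbb R^d:\|\sigma\|=1\}$. Its uniform probability measure is written $d\sigma$ or $\mathrm{vol}$.

The network has $L$ hidden layers of width $n$. With $n_0=d$ and $n_l=n$ for $l\ge1$,
$$x^0=x,\qquad x^l=\sqrt2\,\big(W^lx^{l-1}/\sqrt{n_{l-1}}\big)_+,\qquad g(x)=a\cdot x^L/\sqrt n .$$
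The entries of $W=(W^1,\dots,W^L)$ and $a$ are independent standard Gaussians. They are drawn once and are known to the algorithm. Throughout, $L$ is fixed, $d\to\infty$ and $n/(d\log n)\to\infty$.

For $X\sim N(0,I_d)$ and fixed $t>0$, we want
$$p=P_X\big(g(X)\ge t\sqrt d\big)=\int_{\mathbb S}\omega(\sigma)\,d\sigma,\qquad \omega(\sigma)=P_X\big(\|X\|\,g(\sigma)\ge t\sqrt d\big).$$
The second expression uses homogeneity of $g$. The value $\omega(\sigma)$ is a chi-square tail probability.

### 3.2 Importance Sampling

We seek, for every $\delta>0$, an unbiased estimator $\hat p$ with $\mathbb E|\hat p/p-1|\to0$ whose total cost is that of $p^{-\delta}$ network evaluations. Crude Monte Carlo achieves this only for $\delta>1$.

We count real arithmetic operations. Gaussian draws, elementary functions, and standard univariate distribution functions and their inverses have unit cost. One network evaluation costs $O(n^2)$.

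## 4 Efficient Importance Sampling via Weight Perturbation

The estimator applies to any predictor that is linear in Gaussian weights. Examples are a network with a Gaussian output layer and a forest with Gaussian leaf values. Let $(\Omega,d\sigma)$ be a probability space and let $\varphi:\Omega\to\mathbb R^n$ satisfy $|\varphi|\le\Lambda/2$. For $a\sim N(0,I_n)$, define
$$Z_a=\int e^{a\cdot\varphi(\sigma)}d\sigma,\qquad \mu_a(\sigma)=e^{a\cdot\varphi(\sigma)}/Z_a,\qquad \bar\mu(\sigma)=\mathbb E_a\,\mu_a(\sigma).$$

**Definition 1.** A *component sampler* takes $a$ and returns a point $\sigma$ and auxiliary data $\zeta$, with joint law $f_a(\sigma,\zeta)\,d\sigma\,\kappa(d\zeta\mid\sigma)$. We require that $f_a$ can be evaluated, and that the probability kernel $\kappa$ can be sampled and does not depend on $a$. Its *overlap* with the target at $\sigma$ is
$$\mathcal O(\sigma)=\mathbb E_a\int\min\{f_a(\sigma,\zeta),\mu_a(\sigma)\}\,\kappa(d\zeta\mid\sigma).$$

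**Algorithm 1** (estimate $p=\int\omega\,d\sigma$). The inputs are $a$, an angle $\theta$, and integers $M,N$. Return the average $\hat p$ of $N$ independent copies of the following $Y$.

1. For $j\le M$, set $a_j=a\cos\theta+z_j\sin\theta$, with independent $z_j\sim N(0,I_n)$.
2. With probability $1/2$, draw $\sigma$ from $d\sigma$. Otherwise choose $j$ uniformly and draw $(\sigma,\zeta_j)$ from the component sampler with weights $a_j$.
3. Draw all remaining $\zeta_j$ independently from $\kappa(\cdot\mid\sigma)$.
4. Set $\hat f=\frac12+\frac1{2M}\sum_jf_{a_j}(\sigma,\zeta_j)$ and $Y=\omega(\sigma)/\hat f$.

Our main result uses the component sampler of Section 5.

**Theorem 1.** *For each depth $L$ there are $t_L\in(0,\infty]$ and a positive function $I$ on $(0,t_L)$, given by (3) below, with*
$$t_1=t_2=\infty,\qquad\text{and}\qquad \sup_{t<t_L}I(t)>1/4\ \text{ for every }L,$$
*such that the following holds for $0<t<t_L$.*

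*(a) $-d^{-1}\log p\to I(t)$ in probability.*

*(b) For every $\delta>0$, there are $c>0$ and parameters for which Algorithm 1 is unbiased and costs $O(n^2e^{\delta d})$ operations. With probability $1-o(1)$ over the weights,*
$$\mathbb E\big[\,|\hat p/p-1|\ \big|\ W,a\,\big]\le e^{-cd}.$$

By (a), $e^{\delta d}=p^{-\delta/I(t)+o(1)}$, so the criterion of Section 3.2 is met. Part (a) determines $p$ only within a factor $e^{o(d)}$. Part (b) estimates the probability of the particular network at hand.

The guarantee survives changes to the predictor that are much larger than its typical output, which is of order one.

**Corollary 1.** *If $c$ is small enough, then with probability $1-o(1)$ the error bound in (b) holds simultaneously for all positively homogeneous predictors $\tilde g$ with $\sup_{\mathbb S}|\tilde g-g|\le c\sqrt d$. Here $p$ and $\omega$ are computed from $\tilde g$, and the proposal is unchanged. In particular, it holds after any retraining that moves $a$ by at most $c\sqrt d/2$.*

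The following general theorem is the reason no important region is missed.

**Theorem 2.** *Let $0<\theta\le1/50$ and let $\Lambda$ be sufficiently large in terms of $\theta$. Put*
$$K=\theta\Lambda^2,\qquad \rho=e^{-\theta^3\Lambda^2/8},\qquad M=\lceil e^{19K}\rceil,\qquad N=\lceil e^{27K}\rceil .$$
*Suppose that, for some $\alpha\in[\rho,1]$,*
$$\int 1\{\mathcal O(\sigma)<\rho\,\bar\mu(\sigma)\}\,\bar\mu(\sigma)\,d\sigma\le\alpha.\tag{1}$$
*Then, with probability at least $1-11\sqrt\alpha$ over $a$, the following holds. For every $\omega\ge0$ with $p=\int\omega\,d\sigma>0$ and $\omega/p\le\alpha^{-1/4}\mu_a$, Algorithm 1 satisfies*
$$\mathbb E\big[\,|\hat p/p-1|\ \big|\ a\,\big]\le5\alpha^{1/4}.$$

Condition (1) asks only for exponentially small overlap. Suppose, for example, that the model and sampler are invariant in law under a transitive group. Then $\mathcal O$ and $\bar\mu$ are constant, and (1) follows if the expected relative entropy of the sampler with respect to the target is $o(\Lambda^2)$. That is the quantity minimized by variational methods, and it does not itself prevent missed modes. No stability of the sampler with respect to $a$ is assumed.

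## 5 A Tractable Component Sampler for Neural Networks

### 5.1 The Limiting Kernel

Let
$$\xi_0(q)=q,\qquad \xi_1(q)=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)}{\pi},\qquad \xi_l=\xi_1\circ\xi_{l-1},\qquad \xi=\xi_L .$$
Since $\xi_1''(q)=1/(\pi\sqrt{1-q^2})$, the function $\xi$ has nonnegative Taylor coefficients and is increasing and convex on $[-1,1]$. Also $\xi(1)=\xi'(1)=1$, $\xi'(0)>0$ and $\xi''(1-)=\infty$.

Thus $\xi'(q)-q\xi''(q)$ decreases strictly on $(0,1)$ and has a unique zero $q_0$. Define
$$b(q)=\frac1{(1-q)\sqrt{\max\{\xi'(q)/q,\ \xi''(q)\}}},\qquad 
G(q)=\begin{cases}\sqrt{q\xi'(q)},&q\le q_0,\\ G(q_0)+\int_{q_0}^q\sqrt{\xi''},&q>q_0.\end{cases}$$

Call $q_1\in(0,1)$ *admissible* if $b(q)>b(q_1)$ for all $q>q_1$, and $(\xi'')^{-1/2}$ is concave on $[q_0,q_1]$. The second condition is empty if $q_1\le q_0$. For admissible $q_1$, set
$$\beta=b(q_1),\quad R=\int_{q_1}^1(1-q)\xi''(q)\,dq,\quad u=G(q_1)+\beta R,\quad s=\frac{\beta^2R-\log(1-q_1)}2.\tag{2}$$
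The sampler will reach output $u\sqrt d$ with log-density $sd$. The corresponding threshold and rate are
$$t=u\sqrt{1+\beta u},\qquad I(t)=s+\tfrac12\big(\beta u-\log(1+\beta u)\big).\tag{3}$$

Let $(0,\bar q)$ be the largest initial interval of admissible points, and let $t_L$ be the supremum of $t$ over it. The value $t$ is continuous in $q_1$ and tends to zero with $q_1$. So every $t\in(0,t_L)$ is attained.

**Lemma 1.** *We have $t_1=t_2=\infty$. For every $L$, the rate (3) exceeds $1/4$ at some $t<t_L$.*

The case $q_1>q_0$ is the phase of continuous replica symmetry breaking. For $L=1$ it begins near $t=4$.

### 5.2 The Sampler

We extend $g/\sqrt d$ from $\mathbb S$ to the unit ball. Let $\psi(x,v)=\mathbb E(x+\sqrt v\,z)_+$ for $z\sim N(0,1)$, and put
$$m^0=m,\qquad m^l=\sqrt2\,\psi\big(W^lm^{l-1}/\sqrt{n_{l-1}},\ 1-\xi_{l-1}(\|m\|^2)\big),\qquad h(m)=\frac{a\cdot m^L}{\sqrt{nd}} .$$
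Then $h=g/\sqrt d$ on $\mathbb S$. We use Section 4 with $a\cdot\varphi(\sigma)=\beta d\,h(\sigma)$.

Fix small constants $\varepsilon,\tau,\eta>0$. A *query* at $m$ first projects $m$ onto $\{\|m\|^2\le1-\varepsilon/2\}$. It then returns $\nabla h(m)+\eta z$, with a fresh $z\sim N(0,I_d)$.

Gradients below mean such queries. A product $\nabla^2h(m)v$ means the difference of queries at $m+\sqrt\eta\,v$ and $m$, divided by $\sqrt\eta$. Polynomials in the Hessian are applied by repeating this operation.

Let $\nu_q$ be the centered semicircle law of variance $\xi''(q)$. For $q>q_1$, put
$$k_q=\beta^2(1-q)^2\xi''(q),\qquad \lambda_q=\frac{\tau(1-k_q)}{(1-q)^2},\qquad C_q(x)=\Big(\frac{1+k_q}{1-q}-\beta x\Big)^{-1}.$$
Admissibility gives $k_q<1$, so the pole of $C_q$ lies outside the support of $\nu_q$.

**Algorithm 2** (component sampler). Put $q_-=\min(q_0,q_1)-\varepsilon$. In each of Phases II and III, adjust the mesh $\tau$ to divide the interval evenly.

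- **Phase I.** Normalize $\nabla h(0)$ to obtain $x\in\mathbb S$. For $r$ on a fine increasing grid of $(0,\sqrt{q_-}]$, take a fixed number of steps that add a small fixed multiple of $\nabla h(rx)$ to $x$ and renormalize. Set $m=\sqrt{q_-}\,x$.
- **Phase II.** For $q$ on the grid of $[q_-,q_1+\varepsilon)$, draw $z\sim N(0,I_d)$ and add $\sqrt\tau\,P_q(\nabla^2h(m))z$ to $m$. Here $P_q$ is a polynomial with $\int P_q^2d\nu_q=1$ and $\int xP_q^2d\nu_q\ge2\sqrt{\xi''(q)}-\varepsilon$.
- **Phase III.** For $q$ on the grid of $[q_1+\varepsilon,1-\varepsilon)$, record $m_q=m$ and draw $y_q\sim N(m,\lambda_q^{-1}I_d)$. Add $\lambda_qP_q(\nabla^2h(m))(y_q-m)$ to $m$. Now $P_q$ approximates $C_q$ uniformly on a fixed neighborhood of the support of $\nu_q$.
- **Output.** Draw $\sigma$ uniformly from the cap $\mathcal C=\{\sigma\in\mathbb S:\langle\sigma,m\rangle\ge\sqrt{1-\varepsilon}\,\|m\|\}$.

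The data $\zeta$ consist of the query noises, the Phase II vectors and the $y_q$. Under $\kappa(\cdot\mid\sigma)$ these are independent, the first two groups keep their laws, and $y_q\sim N(\sigma,\lambda_q^{-1}I_d)$. Hence
$$f_a(\sigma,\zeta)=\frac{1\{\sigma\in\mathcal C\}}{\mathrm{vol}(\mathcal C)}\prod_q\exp\Big\{\frac{d\lambda_q}2\big(\|y_q-\sigma\|^2-\|y_q-m_q\|^2\big)\Big\}.\tag{4}$$
We evaluate (4) by replaying the algorithm with $a$ and $\zeta$. All parameters are independent of $d$, so a run costs $O(n^2)$.

**Proposition 1.** *Let $q_1$ be admissible and $\epsilon>0$. Define the event*
$$\mathcal S=\big\{h(\sigma)\ge u-\epsilon,\quad \log f_a(\sigma,\zeta)\le d(s+\epsilon),\quad \log Z_a\le d(\beta u-s+\epsilon)\big\}.$$
*There are parameters for Algorithm 2 and $c>0$ such that the following hold with probability $1-o(1)$ over $W$. Probabilities below are over $a$ and the algorithm.*

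*(i) $\mathcal S$ has probability at least $1-e^{-cd}$.*

*(ii) The measure $\Pr(\mathcal S,\ \sigma\in\cdot)$ has density at least $e^{-o(d)}$ outside a set of volume at most $e^{-cd}$.*

*(iii) $\sup_\sigma\bar\mu(\sigma)\le e^{o(d)}$.*

## 6 Proof of Theorems

### 6.1 Proof of Theorem 2

**Step 1: the weights given a point.** Let $\mathbb G$ be standard Gaussian measure. Draw $a\sim\mathbb G$ and then $\sigma\sim\mu_a$. The marginal density of $\sigma$ is $\bar\mu$. Given $\sigma$, the law of $a$ is $P=e^\ell\,\mathbb G$, where
$$\ell(a)=a\cdot\varphi(\sigma)-\log Z_a-\log\bar\mu(\sigma).$$
This function is concave and $\Lambda$-Lipschitz. Thus $P$ is 1-strongly log-concave, and the Prékopa–Leindler inequality gives [26]
$$P(B)\,P\big(\operatorname{dist}(\cdot,B)>r\big)\le e^{-r^2/4}.\tag{5}$$

Let $a'=a\cos\theta+z\sin\theta$, with $z\sim\mathbb G$ independent. Write $TF(a)=\mathbb E[F(a')\mid a]$. The operator $T$ is a positive semidefinite contraction on $L^2(\mathbb G)$.

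Call $(a,\sigma)$ *covered* if, for $\zeta\sim\kappa(\cdot\mid\sigma)$ independent of $a'$,
$$\Pr\big(f_{a'}(\sigma,\zeta)\ge e^{-5K}\mu_a(\sigma)\ \big|\ a,\sigma\big)\ge e^{-18K}.$$
Fix $\sigma$ with $\mathcal O(\sigma)\ge\rho\bar\mu(\sigma)$. We show that $(a,\sigma)$ is covered with $P$-probability at least $1-10\rho$.

The assumption says that $\min(1,f_a/\mu_a)$ has mean at least $\rho$ under $P\otimes\kappa$. Therefore
$$A=\big\{a:\ \kappa(f_a\ge\rho\mu_a/2)\ge\rho/4\big\}\quad\text{satisfies}\quad P(A)\ge\rho/4 .$$

**Step 2: noise changes $\ell$ little.** Expectations in Steps 2 and 3 are under $a\sim\mathbb G$. Integrate the derivative of $\ell$ along the circular arc from $a$ to $a'$ and apply Jensen's inequality. This is the Maurey–Pisier argument [27], and it gives
$$\mathbb E\,e^{\lambda(\ell(a')-\ell(a))}\le e^{\lambda^2\theta^2\Lambda^2/2}.$$
So $D=\{|\ell(a')-\ell(a)|>4K\}$ has probability at most $2e^{-8\Lambda^2}$.

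Since $\mathbb E\ell\le0$, Gaussian concentration gives $\mathbb Ee^{2\ell}\le e^{2\Lambda^2}$. By exchangeability of $(a,a')$ and Cauchy–Schwarz,
$$\mathbb E\big[e^{(\ell(a)+\ell(a'))/2};D\big]\le\mathbb E\big[e^{\ell(a)};D\big]\le\iota:=2e^{-3\Lambda^2}.\tag{6}$$

**Step 3: most of $A$ returns to $A$ often enough.** Let $A'=\{a\in A:T1_A(a)<e^{-8K}\}$. Put $v=e^{\ell/2}$ and $w=v1_{A'}$. With inner products in $L^2(\mathbb G)$, (6) gives
$$(w,Tv)\ge e^{-2K}\big(P(A')-\iota\big),\qquad (w,Tw)\le e^{2K}e^{-8K}+\iota,\qquad (v,Tv)\le1.$$
Positivity of $T$ implies $(w,Tv)^2\le(w,Tw)(v,Tv)$. For large $\Lambda$ it follows that $P(A')\le2e^{-K}$, and hence $P(A\setminus A')\ge\rho/8$.

**Step 4: almost all weights can reach $A$.** Apply (5) with $r=\theta^{3/2}\Lambda$, so that $e^{-r^2/4}=\rho^2$. Outside a set of $P$-measure $8\rho$, the vector $a$ is within distance $r$ of $A\setminus A'$.

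For any $\tilde a$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\big(T1_A(\tilde a)\big)^2\le T1_A(a)\,\exp\big(|a-\tilde a|^2\cot^2\theta\big).$$
Since $r^2\cot^2\theta\le K$, these $a$ satisfy $T1_A(a)\ge e^{-17K}$.

By (6) and Markov's inequality, also $\Pr(D\mid a)\le e^{-2\Lambda^2}$ outside a set of $P$-measure $2e^{-\Lambda^2}\le2\rho$. For all remaining $a$, with probability at least $(e^{-17K}-e^{-2\Lambda^2})\rho/4\ge e^{-18K}$,
$$f_{a'}(\sigma,\zeta)\ge\tfrac\rho2\,\mu_{a'}(\sigma)\ge\tfrac\rho2\,e^{-4K}\mu_a(\sigma)\ge e^{-5K}\mu_a(\sigma).$$
This proves the claim of Step 1.

**Step 5: the estimator.** By (1), the pair $(a,\sigma)$ is uncovered with probability at most $11\alpha$. So, with probability at least $1-11\sqrt\alpha$ over $a$, the uncovered points have $\mu_a$-measure at most $\sqrt\alpha$. Fix such an $a$.

Consider the reference law under which $\sigma\sim d\sigma$ and, given $\sigma$, the pairs $(a_j,\zeta_j)$ are independent copies of $(a',\zeta)$. The variables in Algorithm 1 have density $\hat f$ with respect to this law. In particular $\mathbb EY=p$, for every $a$.

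Let $\mathcal E=\{\hat f\ge e^{-25K}\mu_a(\sigma)\}$. At a covered point, $\mathcal E^c$ has reference probability at most $(1-e^{-18K})^M\le\exp(-e^K)\le\sqrt\alpha$. Using $\omega/p\le\alpha^{-1/4}\mu_a$, we obtain
$$\mathbb E[Y/p;\ \mathcal E^c]\le2\alpha^{1/4},\qquad \mathbb E[(Y/p)^2;\ \mathcal E]\le\alpha^{-1/4}e^{25K}\le e^{26K}.$$
Splitting each replication accordingly,
$$\mathbb E|\hat p/p-1|\le\sqrt{e^{26K}/N}+4\alpha^{1/4}\le5\alpha^{1/4}.\qquad\square$$

### 6.2 The Limiting Field

Let $h^\circ$ be the centered Gaussian field on the closed unit ball with covariance $\xi(\langle m,m'\rangle)/d$. Given $W$, the field $h$ is Gaussian with covariance $\langle m^L,m'^L\rangle/d$.

**Lemma 2.** *The difference $\langle m^L,m'^L\rangle-\xi(\langle m,m'\rangle)$ tends to zero in probability, uniformly on the closed unit ball. The same holds after one derivative in $m$, in $m'$, or in each. Here the convergence is uniform over directions of norm at most one and over differentiated points with squared norm at most $1-\varepsilon/2$.*

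*Proof.* Let $U,U'$ be centered and jointly Gaussian, with variances $q,q'\le1$. Adding independent noises to make both variances one gives
$$2\,\mathbb E\,\psi(U,1-q)\psi(U',1-q')=\xi_1(\mathbb EUU').\tag{7}$$

Fix the points and directions. Consider the Gram matrix of $m^l$, $m'^l$ and their relevant directional derivatives. Given the previous layer, its entries are averages of $n$ independent products of sub-Gaussian variables. Indeed, $\psi$ grows at most linearly, and its first derivatives are bounded when its second argument is bounded away from zero.

By Bernstein's inequality, a fixed deviation from the conditional mean has probability at most $e^{-cn}$, provided the previous Gram matrix is bounded. The conditional mean is uniformly continuous in that matrix on bounded sets. By (7) and its derivatives, it sends the Gram matrix prescribed by $\xi_{l-1}$ to the one prescribed by $\xi_l$. Induction proves pointwise convergence with failure probability $e^{-cn}$.

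With probability $1-o(1)$, all weights are at most $n$ in absolute value. All these quantities are then $\frac12$-Hölder in the points and directions, with constant $n^{O(1)}$. A union bound over a net of size $e^{O(d\log n)}=e^{o(n)}$ finishes the proof. $\square$

We use two results on spherical spin glasses. The first is the Crisanti–Sommers bound [28, 29]:
$$\limsup_{d\to\infty}\frac1d\,\mathbb E\log\int e^{\beta dh^\circ}d\sigma\le\frac12\Big\{\beta^2\xi'(0)V(0)+\int_0^1\Big(\beta^2\xi''V+\frac1V-\frac1{1-q}\Big)dq\Big\}.\tag{8}$$
It holds for every concave nonincreasing $V$ that equals $1-q$ near $q=1$. The second is the replica symmetric ground state formula [30]:
$$\mathbb E\max_{\|m\|^2=q}h^\circ(m)\to\sqrt{q\xi'(q)}\qquad(q<q_0).\tag{9}$$

The cited results cover polynomial $\xi$, with the linear term acting as an external field. They extend to our $\xi$ by truncating its Taylor series. For (8), Gaussian interpolation bounds the change in the left side by $\beta^2$ times the uniform truncation error. For (9), use the tensor bound in (A) below.

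**Lemma 3.** *For every $\epsilon>0$, the parameters can be chosen so that Algorithm 2, run on $h^\circ$, gives $h^\circ(\sigma)\ge u-\epsilon$ and $\log f\le d(s+\epsilon)$ with probability at least $1-e^{-cd}$.*

*Proof.* We choose $\varepsilon$ first, then the constants of Phase I, then $\tau$, then the polynomials, and finally $\eta$. We write $\approx$ for errors that the last two choices can make arbitrarily small, outside an event of probability $e^{-cd}$. The following three facts hold outside such an event.

(A) *The first three derivatives of $h^\circ$ are bounded by a constant $C_\varepsilon$ on $\{\|m\|^2\le1-\varepsilon/2\}$.* Write $\xi(q)=\sum c_jq^j$. The degree $j\ge1$ part of $h^\circ$ is a Gaussian $j$-linear form with expected norm at most $j\sqrt{c_j}$. Its norm exceeds $2j\sqrt{c_j}$ with probability at most $e^{-j^2d/2}$. Sum over $j$.

(B) *For each fixed polynomial $Q$, we have $d^{-1}\operatorname{tr}Q(\nabla^2h^\circ(m))\approx\int Q\,d\nu_{\|m\|^2}$, uniformly on that ball.* For fixed $m$, the Hessian compressed to $m^\perp$ is a GOE matrix with off-diagonal variance $\xi''(\|m\|^2)/d$. Its Lipschitz spectral averages concentrate at speed $d^2$ [31]. Interlacing, (A) and a net of size $e^{O(d)}$ give the claim.

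(C) *On the closed unit ball, $\|x-y\|^2\le2\varepsilon$ implies $|h^\circ(x)-h^\circ(y)|\le o_\varepsilon(1)$.* The increments have variance at most $2\|x-y\|/d$. Apply Dudley's entropy bound and Gaussian concentration.

**Phase I.** Fix $q\le q_-$ and $|q'|\le q$. Consider pairs with $\|m\|^2=\|m'\|^2=q$ and $\langle m,m'\rangle=q'$. Let $z,z'$ have independent coordinate pairs, each Gaussian with variances $\xi'(q)$ and covariance $\xi'(q')$.

By convexity of $\xi$, the increments of $h^\circ(m)+h^\circ(m')$ have variance at most those of $\langle z,m\rangle+\langle z',m'\rangle$. Decompose the latter along $m\pm m'$. The Sudakov–Fernique inequality bounds the expected maximum by
$$\sqrt{(\xi'(q)+\xi'(q'))(q+q')}+\sqrt{(\xi'(q)-\xi'(q'))(q-q')}=2\sqrt{q\xi'(q)}\,\cos(\phi-\chi).$$
Here $\phi,\chi\in[0,\pi/2]$ are defined by $q'=q\cos2\phi$ and $\xi'(q')=\xi'(q)\cos2\chi$.

Since $\xi'(q)-\xi'(q')\le\xi''(q)(q-q')$, we have $\sin\chi\le k\sin\phi$, where $k^2=\max_{q\le q_-}q\xi''(q)/\xi'(q)<1$. Thus $\phi-\chi\ge(1-k)\sin\phi$.

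On $\mathbb S$, let $F_r(x)=(h^\circ(rx)-h^\circ(0))/r$, with $F_0(x)=\langle\nabla h^\circ(0),x\rangle$. By (A), $F_r$ is Lipschitz in $r$ and has three bounded derivatives in $x$, uniformly for $r\le\sqrt{q_-}$. Let $x_r$ maximize $F_r$, and put $\Delta_r(x)=F_r(x_r)-F_r(x)$.

Combine the pair bound with (9), Gaussian concentration and a finite grid in $q'$. At each radius used by the algorithm, up to an arbitrarily small additive error,
$$\Delta_r(x)\ge c_\varepsilon\|x-x_r\|^2\qquad\text{for all }x\in\mathbb S.\tag{10}$$

Let $l$ be the geodesic distance from $x$ to $x_r$. The spherical gradient vanishes at $x_r$, so the trapezoidal rule gives
$$\Delta_r(x)\le\tfrac l2\,\|\operatorname{grad}F_r(x)\|+O_\varepsilon(l^3).$$
Fix a sufficiently small $\Delta\le\varepsilon$. If $\Delta/2\le\Delta_r(x)\le\Delta$, then (10) gives $l=O_\varepsilon(\sqrt\Delta)$. Hence $\|\operatorname{grad}F_r(x)\|^2\ge c'_\varepsilon\Delta$.

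In this range, a gradient step of small fixed size gains a fixed multiple of $\Delta$. At any point, it loses at most $O_\varepsilon(\eta)$. A bounded number of steps therefore reduces a deficit of at most $\Delta$ to at most $3\Delta/4$.

On a sufficiently fine grid, moving to the next radius adds at most $\Delta/4$. The initial deficit is $O(\eta)$. By induction and (9), Phase I ends with $h^\circ(m)\ge G(q_-)-2\varepsilon$.

**One random step.** In Phases II and III, (A) shows that each increment is within $O(\sqrt\eta)$ of $v=Q(\nabla^2h^\circ(m))z$. Here $Q$ is a fixed polynomial and $z$ is a fresh standard Gaussian vector.

Given the field and the past, $v$ is centered Gaussian with bounded covariance. So its inner product with $\nabla h^\circ(m)$, and with each earlier vector, is $\approx0$. If $\|m\|^2\approx q$, concentration of quadratic forms and (B) give
$$\|v\|^2\approx\int Q^2d\nu_q,\qquad\langle z,v\rangle\approx\int Q\,d\nu_q,$$
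$$h^\circ(m+v)-h^\circ(m)\approx\frac12\int xQ^2d\nu_q+O_\varepsilon(\|v\|^3).\tag{11}$$

**Phase II.** Each step increases $\|m\|^2$ by $\approx\tau$. It increases $h^\circ$ by at least $\tau(\sqrt{\xi''(q)}-\varepsilon)-O_\varepsilon(\tau^{3/2})$. For small $\tau$, this phase ends with $h^\circ(m)\ge G(q_1)-o_\varepsilon(1)$.

**Phase III.** The Stieltjes transform of the semicircle law and its derivative give
$$\int C_q\,d\nu_q=1-q,\qquad\int C_q^2\,d\nu_q=\frac{(1-q)^2}{1-k_q},\qquad\int\beta xC_q^2\,d\nu_q=\frac{2k_q(1-q)}{1-k_q}.$$
Apply (11) with $Q=\sqrt{\lambda_q}\,P_q$ and $z_q=\sqrt{\lambda_q}\,(y_q-m_q)$. Each step increases $\|m\|^2$ by $\approx\tau$, and increases $h^\circ$ by $\approx\tau\beta(1-q)\xi''(q)+O_\varepsilon(\tau^{3/2})$.

A uniform point in the final cap lies near its boundary. Thus $\|\sigma-m\|^2\approx\varepsilon$, and $\sigma-m$ is nearly orthogonal to all earlier vectors. Summing the gains and using (C) gives $h^\circ(\sigma)\ge u-o_\varepsilon(1)$.

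**The density.** Near-orthogonality gives $\|\sigma-m_q\|^2\approx1-q$ and $\langle z_q,\sigma-m_q\rangle\approx\sqrt{\lambda_q}\,(1-q)$. So the exponent of the $q$th factor in (4), divided by $d$, is
$$\frac{\lambda_q}2\|\sigma-m_q\|^2-\sqrt{\lambda_q}\,\langle z_q,\sigma-m_q\rangle\approx-\frac{\tau(1-k_q)}{2(1-q)}.$$
Also $d^{-1}\log\mathrm{vol}(\mathcal C)\to\frac12\log\varepsilon$. Therefore
$$\frac{\log f}d\approx-\frac12\log\varepsilon-\frac12\int_{q_1+\varepsilon}^{1-\varepsilon}\frac{1-k_q}{1-q}\,dq+O_\varepsilon(\tau)=s+o_\varepsilon(1)+O_\varepsilon(\tau).\qquad\square$$

### 6.3 Proof of Proposition 1

Fix $W$ for which the errors in Lemma 2 are $o(1)$.

**Partition functions.** The covariances of $\beta dh$ and $\beta dh^\circ$ on $\mathbb S$ differ by at most some $\Gamma=o(d)$. Interpolate between independent copies by $\sqrt v\,h+\sqrt{1-v}\,h^\circ$. Gaussian integration by parts gives
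$$\Big|\frac d{dv}\mathbb E\log Z\Big|\le\Gamma,\qquad\Big|\frac d{dv}\mathbb E\mu(\sigma)\Big|\le3\Gamma\,\mathbb E\mu(\sigma).$$
At $v=0$, rotation invariance gives $\mathbb E\mu(\sigma)=1$. This proves (iii).

Put $q_*=\min(q_0,q_1)$. In (8), take
$$V(q)=\begin{cases}\beta^{-1}\sqrt{q_*/\xi'(q_*)},&q\le q_*,\\ \beta^{-1}\xi''(q)^{-1/2},&q_*<q<q_1,\\ 1-q,&q\ge q_1.\end{cases}$$
This function is continuous and nonincreasing. If the middle piece is present, it is concave. Its slope at $q_1$ is at least $-1$, because $b(q)>\beta$ for $q>q_1$. So $V$ is concave.

Substitution in (8) gives
$$\beta G(q_1)+\tfrac12\log(1-q_1)+\tfrac12\beta^2R=\beta u-s .$$
Since $\log Z_a$ is $\beta\sqrt{2d}$-Lipschitz in $a$,
$$\Pr\big(\log Z_a>d(\beta u-s+\epsilon)\big)\le e^{-cd}.\tag{12}$$

**Transcripts.** Use the parameters of Lemma 3 with accuracy $\epsilon/3$. For the analysis, append one scalar observation $\sqrt d\,\hat h=\sqrt d\,h(\sigma)+\eta z$, with $z\sim N(0,1)$. Let $o$ be the vector of all observations. Its length is $O(d)$.

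Condition on the algorithm's randomness other than the observation noises. Then $o$ determines the query points. By the chain rule, its density is the centered Gaussian density whose covariance belongs to those points, evaluated at $o$.

For both $h$ and $h^\circ$, this covariance has eigenvalues in $[\eta^2,C]$. By Lemma 2, the two covariances differ by $o(1)$ in operator norm. Both densities are at most $e^{O(d)-|o|^2/(2C)}$. So for a suitable $C'$, the event $|o|^2>C'd$ has probability at most $e^{-d}$ in either model. On its complement, the likelihood ratio between the two models is $e^{\pm o(d)}$.

The event
$$\mathcal T=\big\{\hat h\ge u-2\epsilon/3,\quad\log f\le d(s+\epsilon),\quad|o|^2\le C'd\big\}$$
is determined by $o$ and the randomness on which we conditioned. By Lemma 3, it fails with exponentially small probability for $h^\circ$, and hence also for $h$.

For $h^\circ$, the field, the algorithm and $\mathcal T$ are rotation invariant. So $\Pr(\mathcal T,\sigma\in\cdot)$ has constant density $1-o(1)$. For $h$, its density is therefore at least $e^{-o(d)}$.

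The event $\mathcal T\setminus\mathcal S$ requires either the event in (12) or $|\hat h-h(\sigma)|>\epsilon/3$. It has exponentially small probability, which proves (i). Markov's inequality, applied to the density of $\Pr(\mathcal T\setminus\mathcal S,\sigma\in\cdot)$, proves (ii). $\square$

### 6.4 Proof of Lemma 1

The function $b$ increases strictly from zero on $(0,q_0]$. It tends to infinity at $1$, since $(1-q)\xi''(q)\le\xi'(1)$.

**Any depth.** Let $\beta^\sharp=b(q^\sharp)$ be the minimum of $b$ on $[q_0,1)$. Every $q_1<q_0$ with $b(q_1)<\beta^\sharp$ is admissible. Since $\xi''$ increases,
$$R\ge\tfrac12(1-q^\sharp)^2\xi''(q^\sharp)=\frac1{2(\beta^\sharp)^2}.$$
So $I\ge s>1/4$ for an interval of $q_1$ on which $b(q_1)$ is close to $\beta^\sharp$. On $(0,q_0)$, $t$ is a nonconstant analytic function of $q_1$. Some point of this interval therefore has $t<t_L$.

**One or two hidden layers.** Suppose that $y=(\xi'')^{-1/2}$ is concave on $[q_0,1)$. Since $y(1-)=0$, the function $b=y/(1-q)$ is nondecreasing there. It is analytic and unbounded, so it increases strictly. Then every $q_1$ is admissible, and $t\to\infty$ as $q_1\to1$. It remains to check concavity.

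For $L=1$, the function $y=\sqrt\pi\,(1-q^2)^{1/4}$ is concave.

For $L=2$, convexity and $\xi_1(q)\ge q$ give $1-\xi_1^2\ge(\xi_1')^2(1-q^2)$ on $[0,1]$. Equivalently, $\xi_1''(\xi_1)\,\xi_1'\le\xi_1''$. Hence $\xi_2''/\xi_2'\le2\xi_1''/\xi_1'$. At $q=1/\sqrt2$, this yields $q\xi_2''/\xi_2'\le8/(3\pi)<1$. Thus $q_0>1/\sqrt2$.

For $q=\cos\vartheta\ge1/\sqrt2$,
$$\frac{\xi_1'\xi_1'''}{(\xi_1'')^2}=(\pi-\vartheta)\cot\vartheta\ge\frac{3\pi}4>\frac73 .$$
So $B=(\xi_1')^{-4/3}$ is concave and decreasing on $[1/\sqrt2,1)$. The same is true of $A=(\xi_1'')^{-2}=\pi^2(1-q^2)$, and therefore of $A\circ\xi_1$ and $B\circ\xi_1$. By the chain rule,
$$y=(y_1^{-2}+y_2^{-2})^{-1/2},\qquad y_1=(A\circ\xi_1)^{1/4}B^{3/4},\qquad y_2=A^{1/4}(B\circ\xi_1)^{3/8}.$$
Each $y_i$ is a product of positive concave functions raised to exponents with sum at most one, so it is concave. Finally, $y$ is a concave increasing function of $(y_1,y_2)$. $\square$

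### 6.5 Proof of Theorem 1 and Corollary 1

The claims about $t_L$ follow from Lemma 1. Choose an admissible $q_1$ corresponding to $t$. Define
$$J(v)=\tfrac12\big(t^2/v^2-1\big)-\log(t/v)\qquad(0<v<t),$$
with $J=0$ for $v\ge t$ and $J=\infty$ for $v\le0$. The chi-square Chernoff bound gives $P_X(\|X\|v\ge t)\le e^{-dJ(v)}$. For fixed $v>0$, this bound is sharp up to a factor $e^{o(d)}$.

The function $J$ is convex. By (3), $J'(u)=-\beta$ and $I(t)=s+J(u)$. The tangent line at $u$ and (12) give, in probability and uniformly in $\sigma$,
$$\omega(\sigma)\le e^{-d(J(u)+\beta u)}Z_a\,\mu_a(\sigma)\le e^{-dI(t)+o(d)}\mu_a(\sigma).\tag{13}$$

By Proposition 1(i), for all weights outside an event of probability $o(1)$, the event $\mathcal S$ has conditional probability at least $1/2$. Since $f_a\le e^{d(s+\epsilon)}$ on $\mathcal S$,
$$\mathrm{vol}\{h\ge u-\epsilon\}\ge\tfrac12e^{-d(s+\epsilon)}.\tag{14}$$
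As $\epsilon$ is arbitrary, $p\ge e^{-dI(t)-o(d)}$ in probability. Together with (13), this proves (a). It also shows that $\omega/p\le e^{o(d)}\mu_a$.

For (b), take $\Lambda^2=8\beta^2d$. By Lemma 2, $|\varphi|\le\Lambda/2$ with probability $1-o(1)$. Choose $\theta\le1/50$ with $368\,\theta\beta^2\le\delta$. Then $MN=O(e^{\delta d})$ and $\rho=e^{-\theta^3\beta^2d}$.

Apply Proposition 1 with $(\beta+2)\epsilon<\theta^3\beta^2$. On $\mathcal S$, we have $\mu_a/f_a\ge e^{-(\beta+2)\epsilon d}$. By (ii) and (iii),
$$\mathcal O(\sigma)\ge e^{-(\beta+2)\epsilon d-o(d)}\ge\rho\,\bar\mu(\sigma)$$
outside a set of exponentially small $\bar\mu$-measure. So (1) holds with $\alpha=e^{-c_1d}$, for a sufficiently small $c_1>0$. With probability $1-o(1)$, also $\omega/p\le\alpha^{-1/4}\mu_a$. Theorem 2 now proves (b).

For the corollary, replacing $g$ by $\tilde g$ multiplies the bound (13) by at most $e^{\beta cd}$. By (14), the new probability is at least $e^{-d(s+J(u-c))-o(d)}$. Thus
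$$\tilde\omega/\tilde p\le\exp\big\{d\,\big(\beta c+J(u-c)-J(u)+o(1)\big)\big\}\,\mu_a\le\alpha^{-1/4}\mu_a$$
when $c$ is small. Theorem 2 applies to all such targets at once. Finally, Lemma 2 shows that changing $a$ to $\tilde a$ changes $g$ on $\mathbb S$ by at most $\sqrt2\,|\tilde a-a|$. $\square$
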